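\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{\bf Central Limit Theorems for Classical Multidimensional Scaling in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical multidimensional scaling recovers $n$ points of $\R^d$ from their pairwise dissimilarities. For fixed $d$ and sub-Gaussian data, Li, Tang, Charon and Priebe proved central limit theorems for the embedded points under three noise models. We extend all three theorems to growing $d$, with no bound on the condition number of the configuration and with only those moments of the noise that appear in the limit. For isotropic sub-Gaussian points the theorems hold for every $d=o(n)$ under both additive models, and for $nq\gg(d+\log n)^2$ when each distance is observed with probability $q$. For Gaussian points we also show where they stop. If the noise is added to the squared distances and $d/n\to\gamma<1$, the limit is still normal, but its covariance is multiplied by $(1-3\gamma/4)/(1-\gamma)$. With missing distances and fixed $d$, the earlier requirement $nq\gg\log^4n$ is replaced by the sharp threshold $nq=\kappa^2\log^2n$, where $\kappa$ is the condition number of the covariance of the points.
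\end{abstract}

\section{Background and Overview}

Many data sets record how far apart objects are without giving the objects coordinates. Classical multidimensional scaling (CMDS) \cite{Torgerson} supplies the coordinates, and any inference based on them has to account for the error that they inherit from the measurements. Li, Tang, Charon and Priebe \cite{Li} showed that the error in one embedded point is asymptotically a Gaussian mixture. Their theorems, like the later distributional results of \cite{VA2}, keep the dimension $d$ fixed as the number of points grows.

This paper asks how large $d$ can be. Each point has $d$ unknown coordinates and takes part in $n-1$ measurements, so $d=o(n)$ is the most one would expect. Theorem~\ref{thm:main} reaches this range in both additive models of \cite{Li}. With missing distances it reaches $d=o(\sqrt{nq})$, and this order cannot be improved. Theorem~\ref{thm:prop} gives the different limit that appears when $d$ is comparable to $n$, and Theorem~\ref{thm:threshold} gives a sharp threshold for the number of observed distances. The main tool is a first-order expansion of the embedding whose remainder bound involves neither $d$ nor the largest eigenvalue of the signal (Lemma~\ref{lem:exp}).

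\subsection{Review of Classical Multidimensional Scaling}

Let $\Delta$ be a symmetric $n\times n$ matrix with zero diagonal, let $\Delta^{(2)}$ be its entrywise square, and let $P=I-\one\one^\top/n$. The CMDS embedding of $\Delta$ into $\R^d$ is obtained as follows.
\begin{enumerate}
\item Form $\hat B=-\frac12P\Delta^{(2)}P$.
\item Place the positive parts of the $d$ largest eigenvalues of $\hat B$ in a diagonal matrix $\hat S$, and corresponding orthonormal eigenvectors in the columns of $\hat U$.
\item Return $\hat X=\hat U\hat S^{1/2}$.
\end{enumerate}
We write $J_i$ for the $i$th row of a matrix $J$, viewed as a column vector, $\|J\|$ and $\|J\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product.

\section{Noise Model and Embedding}

Let the rows $Z_1,\dots,Z_n$ of $Z$ be i.i.d.\ from a law $F$ on $\R^d$ with mean $\mu$ and nonsingular covariance $\Xi$, and let $D_{ij}=\|Z_i-Z_j\|$. Both $d$ and $F$ may depend on $n$. Put
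\begin{gather*}
t=\tr\Xi,\qquad \lambda=\lambda_{\min}(\Xi),\qquad \kappa=\lambda_{\max}(\Xi)/\lambda,\\
Y_i=\Xi^{-1/2}(Z_i-\mu),\qquad r_i=\|Z_i-\mu\|,\qquad R=\max_{i\le n}r_i.
\end{gather*}
In each model, $v(Z_i,Z_j)$ denotes the variance of $\Delta_{ij}^2$ given $Z$.

\subsection{Model 1: $\Delta^{(2)}=D^{(2)}+E$}
The matrix $E$ is symmetric, has zero diagonal and is independent of $Z$. Its entries above the diagonal are i.i.d.\ from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Here $v=\sigma^2$.

\subsection{Model 2: $\Delta=D+E$}
The matrix $E$ is as in Model 1, and $\E E_{12}^4<\infty$. Here
\[
v(z,z')=4\sigma^2\|z-z'\|^2+4\|z-z'\|\,\E E_{12}^3+\E E_{12}^4-\sigma^4 .
\]

\subsection{Model 3: Matrix Completion}
Independently for $i<j$, and independently of $Z$, we have $\Delta_{ij}=D_{ij}$ with probability $q=q_n$ and $\Delta_{ij}=0$ otherwise. Here $v(z,z')=q(1-q)\|z-z'\|^4$. We assume throughout that $\limsup q_n<1$; when $q_n\to1$ the limit in \cite{Li} is a point mass.

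\medskip
Set $q=1$ in Models 1 and 2. In all three models the target of CMDS is $X=\sqrt q\,PZ$, whose rows are $\sqrt q(Z_i-\bar Z)$. It is identifiable only up to an orthogonal transformation. With $X^+$ the pseudoinverse of $X$, we align the embedding by an orthogonal matrix $W$ such that
\begin{equation}\label{eq:W}
X^+\hat XW\ \text{ is symmetric and positive semidefinite.}
\end{equation}
Equivalently, $W$ solves the Procrustes problem $\min_W\|X^+(\hat XW-X)\|_F$. The factor $X^+$ helps to keep the condition number out of the bounds.

\subsection{Related Works}

Theorems 3.1--3.3 of \cite{Li} (we refer to the arXiv version) treat Models 1--3 for a fixed sub-Gaussian $F$, with sub-Gaussian errors in the first two models and $nq\gg\log^4n$ in the third. Vishwanath and Arias-Castro prove minimax rates for CMDS when the noise has more than four moments \cite{VA1}. For sub-exponential heteroscedastic noise they obtain a Gumbel limit for the largest row error, and bootstrap confidence sets \cite{VA2}. Both papers take a bounded configuration in fixed dimension. Their results are simultaneous over all rows, and neither imply nor follow from ours. The high-dimensional theory in \cite{PG,LXS}, surveyed in \cite{Zeng}, concerns a different model, in which noise is added to the points before distances are computed.

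Row-wise limit theorems for random graphs and other signal-plus-noise matrices include \cite{Athreya,CTP,Xie}; see also the recent higher-order perturbation framework \cite{HO}. The Berry--Esseen theorem of Xie \cite{Xie} allows the rank to grow. Its noise is a sum of bounded and sub-Gaussian parts, and its Assumption 5 forces $d=o(\sqrt n)$ and restricts the condition number. We know of no earlier limit theorem for the rows of CMDS that covers all $d=o(n)$, or $d$ proportional to $n$.

Several ideas in the proofs are borrowed. First-order perturbation of CMDS goes back to Sibson \cite{Sibson}, and the quadratic equation for a perturbed invariant subspace to Stewart \cite{Stewart}. Passing from an average over rows to one row by exchangeability is a step in \cite{Li}. Our lower bound on the sample covariance follows the approach of Koltchinskii and Mendelson \cite{KM}, and Lemma~\ref{lem:gauss} is a variant of the Hermite expansion arguments of Zhai \cite{Zhai} and Bonis \cite{Bonis}. The lower bound in Theorem~\ref{thm:threshold} uses test vectors supported on stars, as for sparse random graphs \cite{KS}, and a norm estimate of Gittens and Tropp \cite{GT}.

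\section{Main Results}

In Model $k\in\{1,2,3\}$ the entries of $\Delta^{(2)}$ fluctuate on the scale $\tau$ given by $\tau^2=q\,t^{k-1}$. Define the normalized error of row $i$, and its approximate covariance, by
\[
\varepsilon_i=\frac{\sqrt{nq}}{\tau}\,\Xi^{1/2}(\hat XW-X)_i,\qquad
\Omega(z)=\frac1{4\tau^2}\,\E\bigl[v(z,Z_1)Y_1Y_1^\top\bigr].
\]
The matrix $\Sigma(z)=t^{k-1}\Xi^{-1/2}\Omega(z)\Xi^{-1/2}$ is the limiting covariance of $\sqrt n(\hat XW-X)_i$ found in \cite{Li}. We say that condition (F) holds if at least one of the following does:
\begin{itemize}
\item[(a)] $F$ does not depend on $n$, and $\E\|Z_1\|^{2k}<\infty$;
\item[(b)] the sub-Gaussian norms of $w^\top Y_1$ are bounded uniformly over $n$ and unit vectors $w$;
\item[(c)] $k=1$, and the variables $(w^\top Y_1)^2$ are uniformly integrable over $n$ and unit vectors $w$.
\end{itemize}
The bounded Lipschitz distance $d_{BL}$ between two laws is the supremum of the differences between their integrals of 1-Lipschitz functions bounded by 1.

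\subsection{Main Theorems}

\begin{theorem}[Central limit theorem for $d=o(n)$]\label{thm:main}
Suppose that $d=o(n)$, that {\rm(F)} holds, and that
\begin{itemize}
\item in Model 1, either $\inf_n\lambda>0$, or $\E E_{12}^4<\infty$ and $n\lambda^2\to\infty$;
\item in Model 2, $\inf_n\lambda>0$ and $R^2=o_P(n)$;
\item in Model 3, $nq/\log n\to\infty$, $t^2=o(nq\lambda^2)$, and
$\PP\{(1-q)R^4\le(4-\eta)nq\lambda^2\}\to1$ for some $\eta>0$.
\end{itemize}
Fix $\ell\ge1$. For every sequence of nonrandom matrices $M=M_n$ with $d$ columns, any number of rows, and $\|M\|_F=1$,
\begin{equation}\label{eq:clt}
d_{BL}\Bigl(\mathcal L\bigl(M\varepsilon_1,\dots,M\varepsilon_\ell\mid Z_1,\dots,Z_\ell\bigr),\ \bigotimes_{i=1}^\ell\mathcal N\bigl(0,M\Omega(Z_i)M^\top\bigr)\Bigr)\overset P\longrightarrow0 .
\end{equation}
\end{theorem}

Taking $M=w^\top$ gives a normal approximation in every direction $w$. Taking $M=I/\sqrt d$ treats the whole row: $\varepsilon_i$ can be coupled with a conditionally $\mathcal N(0,\Omega(Z_i))$ vector so that their distance is $o_P(\sqrt d)$.

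\begin{remark}\rm
If $\Xi=I$ and (b) holds, then $R^2=O_P(d+\log n)$. The theorem therefore applies to Models 1 and 2 for every $d=o(n)$, and to Model 3 whenever $nq\gg(d+\log n)^2$. If $F$ is fixed, \eqref{eq:clt} gives the mixture approximation $\int\mathcal N(0,\Sigma(z))\,dF(z)$ of \cite{Li}. The extra conditions for Models 1 and 2 are then automatic, so $F$ and $E$ need only the moments that occur in $\Sigma$.
\end{remark}

The next theorem shows that $d=o(n)$ is necessary in Model 1, and gives the limit beyond that range.

\begin{theorem}[Central limit theorem for $d$ comparable to $n$]\label{thm:prop}
Consider Model 1 with Gaussian $F$ and $\inf_n\lambda>0$. Suppose either that $\limsup d/n<1$, or that $\E E_{12}^4<\infty$ and $(n-d)/n^{3/4}\to\infty$.
\begin{itemize}
\item[(i)] For fixed $\ell$ and nonrandom $w_1,\dots,w_\ell\in\R^d$ with $\sum_i\|w_i\|^2=1$,
\[
\sqrt{\frac{n-d}{n-3d/4}}\ \sum_{i=1}^\ell w_i^\top\varepsilon_i\ \overset{\mathcal L}\longrightarrow\ \mathcal N(0,\sigma^2/4).
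\]
\item[(ii)] If also $\Xi=I$, $E_{12}$ is Gaussian and $d/n\to\gamma\in(0,1)$, then
\[
\min_{W'\ \mathrm{orthogonal}}\|\hat XW'-X\|_F^2\ \ge\ \Bigl(1+\frac\gamma{16}-o_P(1)\Bigr)\frac{\sigma^2d}4 .
\]
\end{itemize}
\end{theorem}

The fixed-dimension covariance predicts a total squared error of $\sigma^2d/4$. Part (ii) says that no other alignment restores this value.

\begin{theorem}[Sharp threshold for missing distances]\label{thm:threshold}
Consider Model 3 with Gaussian $F$.
\begin{itemize}
\item[(i)] If $t^2=o(nq\lambda^2)$ and $\liminf nq/(\kappa\log n)^2>1$, then \eqref{eq:clt} holds.
\item[(ii)] If $F$ is fixed, $nq\to\infty$ and $\limsup nq/(\kappa\log n)^2<1$, then there is $c>0$ such that, with probability tending to one, at least $cn$ rows satisfy $\|\hat X_i\|\le\|X_i\|-c\sqrt q$.
\end{itemize}
\end{theorem}

For fixed $F$ the first condition in (i) follows from the second. In (ii), a positive fraction of the rows have $\sqrt n\|(\hat XW'-X)_i\|\ge c\sqrt{nq}\to\infty$ for every orthogonal $W'$, so the central limit theorem fails under any alignment. The cause is a few outlying points, whose incomplete rows produce eigenvalues larger than the weakest signal eigenvalue.

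Finally, \cite{Li} allows errors that are not identically distributed. In that setting our conclusion holds as well.

\begin{proposition}\label{prop:inid}
Let $F$ be fixed and sub-Gaussian. In Models 1 and 2, \eqref{eq:clt} remains true if the $E_{ij}$, $i<j$, are independent, centered and uniformly sub-Gaussian, with a common variance and, in Model 2, common third and fourth moments.
\end{proposition}

\section{Illustration: Standard Gaussian Points}\label{sec:ex}

Let $F=\mathcal N(0,I_d)$ with $d\to\infty$. Then $D_{12}^2/d\to2$ in every $L^p$. By the Cauchy--Schwarz inequality, $\Omega(Z_1)$ is within $o_P(1)$ in spectral norm of $\frac14\sigma^2I$, $2\sigma^2I$ and $(1-q)I$ in the three models. Each coordinate of $q^{-1/2}(\hat XW)_i-(Z_i-\bar Z)$ is therefore asymptotically normal, with the following variance.

\begin{center}
\begin{tabular}{cll}
\toprule
Model & Variance & Range\\
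\midrule
1 & $\dfrac{\sigma^2}{4n}\cdot\dfrac{n-3d/4}{n-d}$ & $\limsup d/n<1$, or $n-d\gg n^{3/4}$ if $\E E_{12}^4<\infty$\\[2ex]
2 & $2\sigma^2d/n$ & $d=o(n)$\\[1ex]
3 & $(1-q)d^2/(nq)$ & $d^2=o(nq)$ and $\liminf nq/\log^2n>1$\\
\bottomrule
\end{tabular}
\end{center}

The true coordinates have variance one. In Models 2 and 3 the restriction on $d$ thus says exactly that the error is small compared with the quantity being estimated.

The order $\sqrt{nq}$ in Model 3 cannot be exceeded. Suppose $\log n\le d=o(n)$ and $\log n\ll nq\ll d^2$. Facts (T2)--(T4) in the Appendix give $\|X\|^2=O_P(nq)$ and $\|\hat B-XX^\top\|=O_P(d\sqrt{nq})$. Hence $\|\hat X\|+\|X\|=o_P(d)$. For every unit vector $w$ and every alignment,
\[
\frac1n\sum_i(w^\top\varepsilon_i)^2\le\frac{\|\hat XW-X\|^2}{d^2}\overset P\longrightarrow0,
\]
whereas \eqref{eq:clt} would give $w^\top\varepsilon_i$ a normal law with variance close to $1-q$.

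\section{Discussion}

The covariance formulas of \cite{Li} remain correct far beyond fixed dimension. When $d/n\to\gamma$ in Model 1, two corrections enter. The factor $1/(1-\gamma)$ comes from inverting the sample covariance, as in linear regression. The factor $1-3\gamma/4$ arises because the component of the noise inside the column space of $X$ is shared between the two factors of $\hat X\hat X^\top$, so only half of it reaches $\hat XW$.

We have assumed that $d$ is known, and we give no rates of convergence. We do not identify the limit when $d\asymp n$ in Model 2 or $d^2\asymp nq$ in Model 3. In those regimes noise and signal have comparable spectral norms, and our first-order expansion does not apply. It would also be useful to extend the simultaneous confidence sets of \cite{VA2} to growing $d$.

\appendix
\section*{Appendix: Proofs of stated results}
\setcounter{section}{1}
\setcounter{theorem}{0}

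Constants implied by $\lesssim$ do not depend on $n$, $d$ or $M$. We write $\E_Z$ for expectation given $Z$, and ``with high probability'' means with probability tending to one. We use the following known facts.

\begin{itemize}
\item[(T1)] An $n\times n$ symmetric matrix whose entries on and above the diagonal are independent and centered, with uniformly bounded fourth moments, has norm $O_P(\sqrt n)$ \cite{Latala}.
\item[(T2)] Let a matrix have at most $n$ rows and columns, and independent centered entries bounded by 1. Let $\sigma_1^2$ and $\sigma_2^2$ be the largest row sum and column sum of their variances. For every $\eta>0$, its norm is at most $(1+\eta)(\sigma_1+\sigma_2)+C_\eta\sqrt{\log n}$ with probability at least $1-1/n$. This is \cite[Theorem 4.9]{LvHY} with Markov's inequality. We apply it to symmetric matrices by splitting them into two triangles.
\item[(T3)] A $j\times d$ matrix with independent, centered, isotropic, uniformly sub-Gaussian rows has norm at most $\sqrt j+C(\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ \cite[Theorem 4.6.1]{Ver}. If it is standard Gaussian and $j\ge d$, its least singular value is at least $\sqrt j-\sqrt d-u$ with probability at least $1-e^{-u^2/2}$ \cite{DS}.
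\item[(T4)] (Schur) If $\Phi_{ij}=\langle\phi_i,\psi_j\rangle$, then $\|\Phi\circ J\|\le\max_i\|\phi_i\|\max_j\|\psi_j\|\,\|J\|$. Since $D_{ij}^2=r_i^2+r_j^2-2\langle Z_i-\mu,Z_j-\mu\rangle$, it follows that for index sets $\mathcal I,\mathcal J$,
\[
\|(D^{(2)}\circ J)_{\mathcal I\mathcal J}\|\le\bigl(\max_{i\in\mathcal I}r_i+\max_{j\in\mathcal J}r_j\bigr)^2\|J_{\mathcal I\mathcal J}\|.
\]
\end{itemize}

Put $m=nq$, $\xi=\Delta^{(2)}-\E_Z\Delta^{(2)}$, $v_{ij}=\E_Z\xi_{ij}^2$ and $v_i=\sum_jv_{ij}$. Let $\beta=\sigma^2$ in Model 2 and $\beta=0$ otherwise. Then
\begin{equation}\label{eq:N}
\hat B=XX^\top+N,\qquad N=-\tfrac12P\xi P+\tfrac\beta2P .
\end{equation}
In Model 3, $\xi=D^{(2)}\circ A$, where $A$ is the centered matrix of observation indicators, with zero diagonal. When $X$ has rank $d$, let
\[
S=X^\top X,\qquad s=\lambda_{\min}(S),\qquad U=XS^{-1/2},\qquad \Pi=UU^\top,\qquad Q=I-\Pi .
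\]

We begin by splitting the error into a linear term and a remainder. For an event $\mathcal G$ and a random matrix $J$, define
\[
\tn J=\sup_{\|w\|=1}\bigl(\E[\|Jw\|^2\ind_{\mathcal G}]\bigr)^{1/2}.
\]
Because the supremum lies outside the expectation, $\tn{NU}$ can be bounded using variances alone, with no loss in $d$.

\begin{lemma}\label{lem:exp}
Let $X$ be any nonrandom $n\times d$ matrix of rank $d$, let $N$ be any random symmetric matrix, and let $\hat B=XX^\top+N$. For $\delta\in(0,1)$ there are $\alpha_0,C>0$, depending only on $\delta$, with the following property. Suppose $\alpha\le\alpha_0$, and that $\|N\|\le(1-\delta)s$ and $\|NU\|\le\alpha s$ on $\mathcal G$. Then $\hat XW$ is uniquely defined on $\mathcal G$, and
\[
(\hat XW-X)S^{1/2}=(I-\tfrac12\Pi)NU+\mathcal R,\qquad
\tn{\mathcal R}\le C\Bigl(\alpha\tn{NU}+\frac{\tn{N^2U}}s\Bigr).
\]
\end{lemma}

\begin{proof}
We work on $\mathcal G$. Let $\nu(J)$ be either $\tn J$ or $\sup_{\mathcal G}\|J\|$. Both are finite for the matrices below, and both satisfy
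\begin{equation}\label{eq:ideal}
\nu(J_1JJ_2)\le\bigl(\sup_{\mathcal G}\|J_1\|\bigr)\nu(J)\|J_2\|\qquad\text{for random $J_1$ and nonrandom $J_2$.}
\end{equation}
Put $N_{11}=U^\top NU$, $N_{21}=QNU$ and $N_{22}=QNQ$.

\emph{The eigenspace.} By the Courant--Fischer theorem, the $d$th largest eigenvalue of $\hat B$ is at least $(1-\alpha)s$ and the next is at most $(1-\delta)s$. The identity $Q\hat U\hat S=N_{21}U^\top\hat U+N_{22}Q\hat U$ then gives $\|Q\hat U\|\le\alpha/(\delta-\alpha)$. So $U^\top\hat U$ is invertible, which makes $\hat XW$ unique, and $T=Q\hat U(U^\top\hat U)^{-1}$ satisfies $\|T\|\lesssim\alpha$.

The matrix $V=U+T$ spans the leading eigenspace and $U^\top V=I$. Hence $\hat BV=VU^\top\hat BV=V(S+N_{11}+N_{21}^\top T)$. Multiply by $Q$ and put $\Theta=TS-N_{21}$, so that $T=(N_{21}+\Theta)S^{-1}$. This yields
\begin{equation}\label{eq:ric}
\Theta=N_{22}\Theta S^{-1}+N_{22}N_{21}S^{-1}-TN_{11}-TN_{21}^\top(N_{21}+\Theta)S^{-1}.
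\end{equation}
By \eqref{eq:ideal}, the terms on the right containing $\Theta$ contribute at most $(1-\delta+C\alpha^2)\nu(\Theta)$. For small $\alpha_0$ they can be moved to the left, and
\begin{equation}\label{eq:Theta}
\nu(\Theta)\lesssim\nu(N_{22}N_{21})/s+\alpha\nu(NU)\lesssim\nu(NU).
\end{equation}

\emph{The component in the range of $U$.} Let $H=U^\top\hat X\hat X^\top U-S$. Since $\hat X\hat X^\top=V(I+T^\top T)^{-1}V^\top\hat B$ and $V^\top\hat BU=S+N_{11}+T^\top N_{21}$,
\[
H=(I+T^\top T)^{-1}(N_{11}-T^\top\Theta).
\]
Therefore
\begin{equation}\label{eq:H}
\nu(H-N_{11})\lesssim\alpha\nu(NU),\qquad \nu(H)\lesssim\nu(NU),\qquad \|H\|\lesssim\alpha s .
\end{equation}
By \eqref{eq:W}, $G=S^{-1/2}U^\top\hat XW$ is the positive square root of $GG^\top=I+S^{-1/2}HS^{-1/2}$. The binomial series gives
\[
K:=S^{1/2}(G-I)S^{1/2}=\sum_{j\ge1}\binom{1/2}j(HS^{-1})^{j-1}H .
\]
As $\|HS^{-1}\|\lesssim\alpha$, we get $\nu(K-\frac12N_{11})\lesssim\alpha\nu(NU)$ and $\nu(K)\lesssim\nu(NU)$.

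\emph{Conclusion.} We have $\hat XWS^{1/2}=VU^\top\hat XWS^{1/2}=V(S+K)$, while $XS^{1/2}=US$ and $(I-\frac12\Pi)NU=N_{21}+\frac12UN_{11}$. Thus
\begin{equation}\label{eq:R}
\mathcal R=\Theta+U(K-\tfrac12N_{11})+TK .
\end{equation}
The bound follows from \eqref{eq:Theta} and $N_{22}N_{21}=QN^2U-N_{21}N_{11}$.
\end{proof}

The leading part of $\varepsilon_i$ will turn out to be
\[
L_i=-\frac1{2\tau\sqrt n}\sum_j\xi_{ij}Y_j .
\]
Lemma~\ref{lem:lead} shows that $L_i$ is approximately normal, and Lemma~\ref{lem:rem} that $\varepsilon_i-L_i$ is negligible. Together they prove Theorem~\ref{thm:main}. We first need a normal approximation that does not depend on the dimension.

\begin{lemma}\label{lem:gauss}
Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d.\ centered random vectors whose covariance has norm at most 1, and let $\zeta^*$ be centered Gaussian with the same covariance. If $\|M\|_F\le1$, $0<u\le1$ and $f$ is 1-Lipschitz, then, with an absolute constant $C$,
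\[
\Bigl|\E f\Bigl(\frac M{\sqrt n}\sum_{j\le n}\zeta_j\Bigr)-\E f(M\zeta^*)\Bigr|\le Cu^{1/3}+2\bigl(\E\|M\zeta\|^2\ind\{\|\zeta\|>u\sqrt n\}\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the centered version of $\zeta\ind\{\|\zeta\|\le u\sqrt n\}$. Split $\zeta^*$ into two jointly Gaussian parts with the joint covariance of $(\zeta',\zeta'')$. Discarding the second parts costs at most the last term of the bound. So we may assume $\|\zeta\|\le2u\sqrt n$, and the covariance still has norm at most 1. By approximation we may also assume that $f$ is smooth.

Let $\eta=u^{1/3}$, let $g$ be standard Gaussian, and put
\[
\phi(x)=\E f(M(x+\eta g)),\qquad\psi(x)=\E(\nabla f)(M(x+\eta g)).
\]
Then $|\phi(x)-f(Mx)|\le\eta$ and $\nabla\phi=M^\top\psi$. For a multi-index $\iota$ of order $j$, Gaussian integration by parts gives $\partial^\iota\psi(x)=\eta^{-j}\E[(\nabla f)(M(x+\eta g))\mathrm{He}_\iota(g)]$. The Hermite polynomials $\mathrm{He}_\iota/\sqrt{\iota!}$ are orthonormal, and $\iota$ occurs $j!/\iota!$ times in the tensor $\nabla^j\psi$. Bessel's inequality therefore gives $\|\nabla^j\psi(x)\|_F\le\sqrt{j!}\,\eta^{-j}$ for all $x$. In particular the Taylor series converges:
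\[
\phi(x+z)-\phi(x)=\sum_{j\ge0}\frac{\langle Mz,\nabla^j\psi(x)[z^{\otimes j}]\rangle}{(j+1)!}.
\]

For $p\ge n$, let $z$ be either $\zeta_1/\sqrt p$ or $(\zeta_1+\zeta_2)/\sqrt{2p}$. The two choices have the same mean and covariance, so the terms $j=0,1$ have the same expectations. For both, $\|z\|\le b:=3u\sqrt{n/p}$ and $\E\|Mz\|^2\le1/p$. For $j\ge2$,
\[
\E\|\nabla^j\psi(x)[z^{\otimes j}]\|^2\le b^{2j-2}\,\E\|\nabla^j\psi(x)[z]\|_F^2\le b^{2j-2}\,j!\,\eta^{-2j}/p .
\]
By the Cauchy--Schwarz inequality and $b\le3\eta$, the expectations of the terms $j\ge2$ sum to $O(b/(p\eta^2))$.

Let $e_p=\E\phi(p^{-1/2}\sum_{j\le p}\zeta_j)$. Replacing the $p$ summands one at a time gives $|e_p-e_{2p}|\lesssim u\eta^{-2}\sqrt{n/p}$. By the ordinary central limit theorem and uniform integrability, $e_p\to\E\phi(\zeta^*)$. Summing over $p=n,2n,4n,\dots$ gives $|e_n-\E\phi(\zeta^*)|\lesssim u\eta^{-2}=u^{1/3}$.
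\end{proof}

In Lemmas~\ref{lem:lead}--\ref{lem:rem} we assume the hypotheses of Theorem~\ref{thm:main}. Define the weights $a_i=1+(r_i^2/t)^{k-1}$. In all three models,
\begin{equation}\label{eq:v}
v_{ij}\lesssim\tau^2(a_i+a_j).
\end{equation}
In Models 1 and 2 we even have $\xi_{ij}^2\lesssim\tau^2(a_i+a_j)(1+E_{ij}^{2k})$, and in Model 3, $D_{ij}^4\le8t^2(a_i+a_j)$. Moreover,
\begin{equation}\label{eq:ui}
a_1\ \text{ and }\ (a_1+a_2)\|MY_2\|^2\ \text{ are uniformly integrable over $n$ and $\|M\|_F=1$.}
\end{equation}
Under (a) this follows by domination. Under (b) or (c) it holds because $r_i^2/t$ and $\|MY_i\|^2$ are convex combinations of variables $(w^\top Y_i)^2$ with $\|w\|=1$. Under (b), for the same reason, $r_i^2/t$ has bounded sub-exponential norm.

\begin{lemma}\label{lem:lead}
Statement \eqref{eq:clt} holds with $L_i$ in place of $\varepsilon_i$.
\end{lemma}

\begin{proof}
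The terms $j\le\ell$ of $ML_i$ have mean square $O(1/n)$ and can be dropped. Given $Z_1,\dots,Z_\ell$, the vectors $\zeta_j=-(2\tau)^{-1}(\xi_{1j}Y_j,\dots,\xi_{\ell j}Y_j)$, $j>\ell$, are i.i.d.\ and centered. Their covariance is block diagonal with blocks $\Omega(Z_i)$, and $\|\Omega(Z_i)\|\lesssim a_i=O_P(1)$. We apply Lemma~\ref{lem:gauss} conditionally, after rescaling, with the matrix $I_\ell\otimes M/\sqrt\ell$, and let first $n\to\infty$ and then $u\to0$. Since $\sum_{i\le\ell}\xi_{ij}^2\le\ell\max_{i\le\ell}\xi_{ij}^2$, it suffices to show that for every $u>0$,
\[
\E\bigl[\tau^{-2}\xi_{12}^2\|MY_2\|^2\,\ind\{\xi_{12}^2\|Y_2\|^2>u\tau^2n\}\bigr]\to0 .
\]
In Models 1 and 2 the factor before the indicator is uniformly integrable, and the event has probability $O(d/n)$ by Markov's inequality. In Model 3, $|A_{12}|\le1$ and $\E A_{12}^2\le q$, so the expectation is at most
\[
\E\bigl[t^{-2}D_{12}^4\|MY_2\|^2\,\ind\{t^{-2}D_{12}^4\|Y_2\|^2>um\}\bigr].
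\]
This tends to zero by \eqref{eq:ui}, because the event has probability $O(d/m)$ and $d\le t/\lambda=o(\sqrt m)$.
\end{proof}

The remainder requires one lemma on the points and one on the noise. Let $\Psi=Y^\top PY/n$, so that $S=m\,\Xi^{1/2}\Psi\Xi^{1/2}$, and put
\[
x=\sqrt m\,S^{-1/2}\Xi^{1/2}M^\top,\qquad y=Ux=n^{-1/2}PY\Psi^{-1}M^\top,\qquad y^\circ=n^{-1/2}YM^\top .
\]
With $\mathcal R$ as in Lemma~\ref{lem:exp},
\begin{equation}\label{eq:rows}
M\varepsilon_i=\tau^{-1}\bigl[(I-\tfrac12\Pi)Ny+\mathcal Rx\bigr]_i,\qquad ML_i=-(2\tau)^{-1}[\xi y^\circ]_i .
\end{equation}

\begin{lemma}\label{lem:design}
\begin{itemize}
\item[(i)] $\lambda_{\min}(\Psi)\ge1-o_P(1)$, and hence $s\ge(1-o_P(1))m\lambda$.
\item[(ii)] For every sequence $c_n\to\infty$, the weights $a_j'=a_j\ind\{a_j>c_n\}$ satisfy
\[
n^{-1}\textstyle\sum_ja_j'+\|U^\top\diag(a')U\|=o_P(1).
\]
Consequently $\rho:=n^{-1}\sum_ja_j+\|U^\top\diag(a)U\|=O_P(1)$.
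\item[(iii)] $\|x\|_F=\|y\|_F=O_P(1)$ and $\sum_ja_j\|y_j-y_j^\circ\|^2=o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\phi(z)=\min(z^2,c^2)$ is $2c$-Lipschitz. Symmetrization and contraction give
\[
\E\sup_{\|w\|=1}\Bigl|\frac1n\sum_j\phi(w^\top Y_j)-\E\phi(w^\top Y_1)\Bigr|\le8c\sqrt{d/n}.
\]
By uniform integrability, $\E\phi(w^\top Y_1)\to1$ as $c\to\infty$, uniformly in $n$ and $w$. The claim follows because $\Psi=n^{-1}\sum_jY_jY_j^\top-\bar Y\bar Y^\top$ and $\E\|\bar Y\|^2=d/n$.

(ii) The first term is $o_P(1)$ by \eqref{eq:ui}. By (i), every unit vector in the range of $U$ equals $n^{-1/2}PYw$ with $\|w\|\le1+o_P(1)$. Since $\|\bar Y\|=o_P(1)$, it remains to show that
\[
\Lambda:=\sup_{\|w\|=1}\frac1n\sum_ja_j'(w^\top Y_j)^2=o_P(1).
\]
For $k=1$ all $a_j'$ eventually vanish. Under (a), $\E\Lambda\le\E a_1'\|Y_1\|^2\to0$. Now assume (b). Apply (T3) to every nonempty set $\mathcal J$ of rows, with $u^2=3|\mathcal J|\log(en/|\mathcal J|)$. By a union bound, with high probability all such sets satisfy
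\[
\sup_{\|w\|=1}\sum_{j\in\mathcal J}(w^\top Y_j)^2\lesssim d+|\mathcal J|\log\frac{en}{|\mathcal J|}\lesssim d+\sqrt{n|\mathcal J|}.
\]
Integrating over the level sets $\mathcal J(z)=\{j:a_j'>z\}$ gives
\[
\Lambda\lesssim\frac dn\max_ja_j+\int_0^\infty\sqrt{|\mathcal J(z)|/n}\,dz .
\]
Since $\E a_1^4$ is bounded, the integral has mean at most $C\int_0^\infty\max(z,c_n)^{-2}dz\to0$. In Model 2 the first term is at most $d/n+R^2/(n\lambda)=o_P(1)$, because $t\ge d\lambda$. In Model 3 it is $o_P(1)$ because $d=o(\sqrt n)$ and $\max_ja_j=O_P(\log^2n)$. Finally, $\rho\le2c_n+o_P(1)$ for every $c_n\to\infty$, which means that $\rho=O_P(1)$.

(iii) By (i), $\|y\|_F^2=\tr M\Psi^{-1}M^\top\le1+o_P(1)$. The nonnegative variable $\tr M\Psi M^\top$ is at least $1-o_P(1)$ and has mean at most 1, so it tends to 1 in probability. Hence
\[
\|y-Py^\circ\|_F^2=\tr M(\Psi^{-1}-2I+\Psi)M^\top=o_P(1).
\]
Also $\E\|y^\circ-Py^\circ\|_F^2=1/n$. Choose $c_n\to\infty$ so slowly that $c_n\|y-y^\circ\|_F^2=o_P(1)$. The indices with $a_j>c_n$ contribute at most $2\sum_ja_j'\|y_j\|^2+2\sum_ja_j'\|y^\circ_j\|^2$, which is $o_P(1)$ by (ii) and \eqref{eq:ui}.
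\end{proof}

By \eqref{eq:v}, $v_j\lesssim\rho n\tau^2a_j$. Thus every vector $u$ that is a function of $Z$ satisfies
\begin{equation}\label{eq:second}
\E_Z\|\xi u\|^2=\sum_jv_ju_j^2\lesssim\rho n\tau^2\sum_ja_ju_j^2 .
\end{equation}
From now on Lemma~\ref{lem:exp} is applied conditionally on $Z$, and $\tn{\cdot}$ is computed with $\E_Z$.

\begin{lemma}\label{lem:noise}
There are $\delta>0$, a sequence $\alpha\to0$, and events $\mathcal G$ invariant under relabelling of the points, with $\PP(\mathcal G)\to1$, on which the hypotheses of Lemma~\ref{lem:exp} hold. For these events, $\tn{\mathcal R}=o_P(\tau\sqrt n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:N} and \eqref{eq:second}, $\tn{NU}=O_P(\tau\sqrt n)$ for any event; here we use that $\tau$ is bounded below when $\beta\neq0$. So it suffices to construct $\mathcal G$ and prove $\tn{N^2U}=o_P(s\tau\sqrt n)$.

\emph{Models 1 and 2.} We show that $\|N\|=o_P(s)$. We can then take $\mathcal G=\{s>0,\ \|N\|\le\alpha s\}$ with $\alpha\to0$ slowly, and $\tn{N^2U}\le\alpha s\tn{NU}$.

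A symmetric matrix with zero diagonal and i.i.d.\ centered entries from a fixed law of finite variance has norm $o_P(n)$. To see this, truncate and center the entries at a large constant level, apply (T1) to the bounded part, and bound the rest by its Frobenius norm. This fact, (T1) and Lemma~\ref{lem:design}(i) settle both cases of Model 1.

In Model 2, $\xi=2D\circ E+(E^{(2)}-\E E^{(2)})$, and the second term has norm $o_P(n)$ by the same fact. The matrix $(r_i+r_j-D_{ij})$ is positive semidefinite, because Euclidean distance is of negative type \cite{Schoenberg}, and its diagonal entries are $2r_i$. By (T4) and (T1), $\|D\circ E\|\le4R\|E\|=o_P(n)$.

\emph{Model 3.} The problem is invariant under rescaling of $Z$, so let $\lambda=1$. Then $1\le d\le t=o(\sqrt m)$ and $n\tau^2=mt^2$. With $b=\sqrt{m(1-q)}$, we have $R^2b\le\sqrt{4-\eta}\,m$ with high probability, and in particular $R^4\lesssim m$.

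First we bound $\|\xi\|$. Choose $\theta$ with $t\ll\theta\ll\sqrt m$, and let $\mathcal I=\{i:r_i^2>\theta\}$. Markov's inequality gives $|\mathcal I|=o_P(n)$. Since $\log n=o(b^2)$, (T2) gives
\[
\|A_{\mathcal I^c\mathcal I^c}\|=O_P(b),\qquad\|A_{\mathcal I\mathcal I}\|=o_P(b),\qquad\|A_{\mathcal I\mathcal I^c}\|\le(1+o_P(1))b .
\]
By (T4), the two diagonal blocks of $\xi$ have norm $o_P(m)$, and the off-diagonal part has norm at most $(R+\sqrt\theta)^2(1+o_P(1))b\le\sqrt{4-\eta}\,m+o_P(m)$. Hence, for some $\delta>0$, $\|N\|\le\frac12\|\xi\|\le(1-\delta)s$ with high probability.

Next we bound $\|\xi U\|$. Let $\xi'$ be the upper or the lower triangle of $\xi$. Given $Z$, the rows $g_i$ of $\xi'U$ are independent, and
\[
\Bigl\|\sum_i\E_Zg_ig_i^\top\Bigr\|\le\|U^\top\diag(v_1,\dots,v_n)U\|=O_P(mt^2)=o_P(m^2).
\]
Independent centered vectors $z_j$ satisfy $\E\|\sum z_j\|^4\le3(\sum\E\|z_j\|^2)^2+\sum\E\|z_j\|^4$. Using $\sum_j\|U_j\|^2=d$ and $\|U_j\|\le1$, we obtain
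\[
\E_Z\Bigl\|\sum_i(g_ig_i^\top-\E_Zg_ig_i^\top)\Bigr\|_F^2\le\sum_i\E_Z\|g_i\|^4\lesssim nR^8(q^2d^2+qd)\lesssim m^3d^2=o(m^4).
\]
So $\|NU\|\le\frac12\|\xi U\|=o_P(s)$. Take $\mathcal G=\{s>0,\ \|\xi\|\le2(1-\delta)s,\ \|NU\|\le\alpha s\}$ with $\alpha\to0$ slowly.

Finally, let $u$ be a unit vector in the range of $U$, depending only on $Z$. Then
\[
4N^2u=P\xi^2u-n^{-1}P\xi\one\,(\one^\top\xi u).
\]
We have $\E_Z(\one^\top\xi u)^2\le2\sum_jv_ju_j^2=O_P(n\tau^2)$, so on $\mathcal G$ the second term has root mean square $O_P(s\tau)$. For the first term, write
\begin{equation}\label{eq:paths}
(\xi^2u)_i=u_i\sum_j\xi_{ij}^2+\sum_j\sum_{h\ne i}\xi_{ij}\xi_{jh}u_h .
\end{equation}
Given $Z$, the terms of the double sum are centered and uncorrelated. Also $\E_Z(\sum_j\xi_{ij}^2)^2\le v_i^2+16R^4v_i$. Therefore, uniformly in $u$,
\begin{align*}
\E_Z\|\xi^2u\|^2&\lesssim\sum_iu_i^2(v_i^2+R^4v_i)+\sum_{j,h}v_jv_{jh}u_h^2\\
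&\le O_P(m^2t^4)\Bigl(\sum_ia_i^2u_i^2+\frac1n\sum_ia_i^2\Bigr).
\end{align*}
Let $\omega=m/t^2\to\infty$. With high probability $\max_ia_i\lesssim\omega$, and then $a_i^2\le\omega^{1/2}+C\omega a_i\ind\{a_i>\omega^{1/4}\}$. By Lemma~\ref{lem:design}(ii) the last bracket is $o_P(\omega)$, uniformly in $u$. So $\E_Z\|\xi^2u\|^2=o_P(m^3t^2)=o_P(s^2\tau^2n)$, as required.
\end{proof}

\begin{lemma}\label{lem:rem}
For every fixed $i$, $M(\varepsilon_i-L_i)\to0$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:N} and \eqref{eq:rows}, the vectors $\tau M(\varepsilon_i-L_i)$ are the rows of
\begin{equation}\label{eq:four}
\mathcal Rx-\tfrac12\xi(y-y^\circ)+\tfrac12\bigl(n^{-1}\one\one^\top+\tfrac12\Pi\bigr)\xi y+\tfrac\beta4y .
\end{equation}
We claim that each term has squared Frobenius norm $o_P(n\tau^2)$. For the first, $\E_Z[\|\mathcal Rx\|_F^2\ind_{\mathcal G}]\le\tn{\mathcal R}^2\|x\|_F^2$, and Lemma~\ref{lem:noise} applies. For the second, use \eqref{eq:second} and Lemma~\ref{lem:design}(iii). The fourth is immediate. For the third, let $\Pi'=\Pi+\one\one^\top/n$, a projection of rank $d+1$. Since $\sum_ja_j\Pi'_{jj}\le d\rho$, \eqref{eq:v} gives
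\[
\E_Z\|\Pi'\xi y\|_F^2\le2\sum_{j,h}v_{jh}\Pi'_{jj}\|y_h\|^2\lesssim\tau^2d\rho\|y\|_F^2=o_P(n\tau^2).
\]
This proves the claim, so $n^{-1}\sum_i\|M(\varepsilon_i-L_i)\|^2=o_P(1)$.

On $\mathcal G$, relabelling the points permutes the rows of $\hat XW$, so the variables $\ind_{\mathcal G}\|M(\varepsilon_i-L_i)\|$ are exchangeable. The probability that a given one exceeds $u>0$ is the expected fraction of them that exceed $u$, and this tends to zero.
\end{proof}

Lemmas~\ref{lem:lead} and~\ref{lem:rem} complete the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
(i) In an orthonormal basis of $\one^\perp$, $PY$ is an $(n-1)\times d$ standard Gaussian matrix. By (T3), $s\gtrsim(n-d)^2/n$ with high probability. Under either hypothesis, the bounds on $\|E\|$ in the proof of Lemma~\ref{lem:noise} give $\|N\|=o_P(s)$. Take $\mathcal G=\{\|N\|\le\alpha s\}$ with $\alpha\to0$ slowly. Since $\tn{NU}\le\sigma\sqrt n$, Lemma~\ref{lem:exp} gives $\tn{\mathcal R}=o_P(\sqrt n)$.

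Let $z^{(i)}=\sqrt{n-d}\,PY(Y^\top PY)^{-1}w_i$. This is $\sqrt{(n-d)/n}$ times the vector $y$ associated with $M=w_i^\top$. By the inverse Wishart law, $\|z^{(i)}\|^2$ is distributed as $(n-d)\|w_i\|^2/\chi^2_{n-d}$, so it equals $\|w_i\|^2+o_P(1)$. The law of $z^{(i)}$ is invariant under rotations of $\one^\perp$, so $\|z^{(i)}\|_\infty=o_P(1)$. Let $b^{(i)}=(P-\frac12\Pi)e_i$, where $e_i$ is the $i$th coordinate vector. By \eqref{eq:rows} and the exchangeability argument of Lemma~\ref{lem:rem},
\[
\sqrt{\frac{n-d}n}\sum_iw_i^\top\varepsilon_i=-\frac12\sum_{j<h}E_{jh}(J_{jh}+J_{hj})+o_P(1),\qquad J=\sum_{i\le\ell}b^{(i)}z^{(i)\top}.
\]
The largest entry of $J$ in absolute value, and $\sum_jJ_{jj}^2$, are $o_P(1)$. So is $\tr J^2$, because $\langle b^{(i)},z^{(j)}\rangle=z^{(j)}_i/2$.

Next, $\langle b^{(i)},b^{(j)}\rangle=P_{ij}-\frac34\Pi_{ij}$. The variable $\Pi_{ii}/(1-1/n)$ has the $\mathrm{Beta}(d/2,(n-1-d)/2)$ law, so $\Pi_{ii}=d/n+o_P(1)$. For $i\ne j$, exchangeability gives $\E\Pi_{ij}^2\le1/(n-1)$. Hence
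\[
\sum_{j<h}(J_{jh}+J_{hj})^2=\|J\|_F^2+\tr J^2-2\sum_jJ_{jj}^2=1-\frac{3d}{4n}+o_P(1).
\]
The Lindeberg--Feller theorem, applied given $Z$, proves (i).

(ii) Add independent $\mathcal N(0,2\sigma^2)$ diagonal entries to $E$. This changes $NU$ by $O_P(\sqrt n)=o_P(d)$ in Frobenius norm and makes the noise orthogonally invariant. It follows that
\[
\|N_{11}\|_F^2=(1+o_P(1))\frac{\sigma^2d^2}4,\qquad
\|N_{21}S^{-1/2}\|_F^2=(1+o_P(1))\frac{\sigma^2}4(n-d)\tr S^{-1}.
\]
Each diagonal entry of $S^{-1}$ is distributed as $1/\chi^2_{n-d}$, so $(n-d)\tr S^{-1}=(1+o_P(1))d$. Also $s\gtrsim n$ and $\|\mathcal R\|_F=o_P(\sqrt{nd})$. For every orthogonal $W'$, therefore,
\[
\|Q(\hat XW'-X)\|_F^2=\|Q\hat XW\|_F^2=(1+o_P(1))\sigma^2d/4 .
\]
By \eqref{eq:H}, $\|H-N_{11}\|_F=o_P(d)$. With $J'=U^\top\hat XW'$ we have
\[
H=J'(J'-S^{1/2})^\top+(J'-S^{1/2})S^{1/2}.
\]
Since $\|S\|/n\to(1+\sqrt\gamma)^2<4$ in probability and $\|H\|=o_P(n)$, both $\|J'\|$ and $\|S^{1/2}\|$ are at most $2\sqrt n$ with high probability. So, uniformly in $W'$,
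\[
\|\Pi(\hat XW'-X)\|_F^2=\|J'-S^{1/2}\|_F^2\ge\frac{\|H\|_F^2}{16n}=\Bigl(\frac\gamma{16}+o_P(1)\Bigr)\frac{\sigma^2d}4 .
\]
Adding the two components proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Gaussian concentration gives $\PP\{r_1>\sqrt t+u\sqrt{\kappa\lambda}\}\le e^{-u^2/2}$. Hence $R\le\sqrt t+\sqrt{(2+o(1))\kappa\lambda\log n}$ with high probability. The hypotheses then give $R^4\le(4-\eta)m\lambda^2$ for some $\eta>0$. They also give $m/\log n\to\infty$ and $d=o(\sqrt n)$, so Theorem~\ref{thm:main} applies.

(ii) Rescale so that $\lambda=1$. Note that $q\to0$ and $m=O(\log^2n)$. By the law of large numbers, $S/m\to\Xi$ in probability and $\E_Z\|NU\|_F^2\le\sum_jv_j\|U_j\|^2=O_P(m)$.

\emph{Step 1: the noise has $d$ large eigenvalues.} Let $\mathcal I$ index the $d$ largest $r_i$. Since $\log\PP\{r_1^2>z\}\sim-z/(2\kappa)$ as $z\to\infty$, we have $r_i^2=(2\kappa+o_P(1))\log n$ for $i\in\mathcal I$. For such $i$, let $f^{(i)}$ have entries $-A_{ih}/\sqrt m$ for $h\notin\mathcal I$ and zero on $\mathcal I$. Chebyshev's inequality gives, for $i,j\in\mathcal I$,
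\begin{gather*}
\langle f^{(i)},f^{(j)}\rangle=\delta_{ij}+o_P(1),\qquad\one^\top f^{(i)}=O_P(1),\\
e_i^\top\xi f^{(j)}=-(2\kappa\delta_{ij}+o_P(1))\sqrt m\log n .
\end{gather*}
For the last estimate, the mean given $Z$ is $-\delta_{ij}m^{-1/2}q(1-q)\sum_{h\notin\mathcal I}D_{ih}^2$, and the variance is $O(R^4)$. Further, $|e_i^\top\xi e_j|\le4R^2=O_P(\log n)$. Given $Z$ and the rows of $A$ indexed by $\mathcal I$, the variable $f^{(i)\top}\xi f^{(j)}$ is centered with variance $O_P(qR^4)=o_P(1)$.

The vectors $p^{(i)}=(e_i+f^{(i)})/\sqrt2$ are thus asymptotically orthonormal. Since $\one^\top p^{(i)}=O_P(1)$ and $\|\xi\one\|=O_P(\sqrt{nm})$, replacing $\xi$ by $P\xi P$ changes $p^{(i)\top}\xi p^{(j)}$ by $o_P(1)$. We conclude that
\[
p^{(i)\top}Np^{(j)}=(\kappa\delta_{ij}+o_P(1))\sqrt m\log n .
\]
As $\hat B-N$ is positive semidefinite, there is $\eta>0$ such that, with high probability, all diagonal entries $\hat s_h$ of $\hat S$ are at least $(1+\eta)m$.

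\emph{Step 2: one direction is lost.} Rotate coordinates so that $S=\diag(s_1,\dots,s_d)$ with $s_d=s=(1+o_P(1))m$; this changes no row norm. Let $O=U^\top\hat U$. From $\hat X=\hat B\hat U\hat S^{-1/2}$,
\begin{equation}\label{eq:lost}
\hat X=X\Gamma+N\hat U\hat S^{-1/2},\qquad\Gamma=S^{1/2}O\hat S^{-1/2}.
\end{equation}
The identity $O\hat S-SO=U^\top N\hat U$ gives $|O_{jh}||\hat s_h-s_j|=O_P(\sqrt m)$. By Step 1, the last row of $O$ is $o_P(1)$, and $|\Gamma_{jh}-O_{jh}|\le|O_{jh}||\hat s_h-s_j|/\hat s_h=o_P(1)$. Since $\|O\|\le1$, uniformly in $i$,
\[
\|(X\Gamma)_i\|\le\bigl(\|X_i\|^2-X_{id}^2\bigr)^{1/2}+o_P(1)\|X_i\| .
\]
In probability, $(nq)^{-1}\sum_iX_{id}^2\to1$, and $(nq^2)^{-1}\sum_i\|X_i\|^4$ has a finite limit. So there are constants $c_1,C_1>0$ such that, with high probability, at least $c_1n$ rows satisfy $X_{id}^2\ge q/2$ and $\|X_i\|^2\le C_1q$. For these rows $\|(X\Gamma)_i\|\le\|X_i\|-c_2\sqrt q$, with a constant $c_2>0$.

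\emph{Step 3: the last term of \eqref{eq:lost} is small in most rows.} Write $\|\cdot\|_{\infty\to p}$ for the operator norm from $\ell^\infty$ to $\ell^p$. Let $\xi'$ be either triangle of $\xi$, and let $\epsilon_i$ be independent random signs. As in \cite{GT}, symmetrization and contraction give
\[
\E_Z\|\xi'\|_{\infty\to1}\le\sum_i\sqrt{v_i}+2\,\E_Z\Bigl\|\sum_i\epsilon_i\xi_i'\Bigr\|_1\le3\sum_i\sqrt{v_i}=O_P(n\sqrt m).
\]
Let $g_i=\sum_j|\xi_{ij}|$. By H\"older's inequality and independence, $\E g_i^3\le\E D_{12}^6\;\E(\sum_j|A_{ij}|)^3\lesssim m^3$. If $\|z\|_\infty\le1$, then $|(\xi z)_i|\le g_i$, so by the Cauchy--Schwarz inequality
\[
\|\xi z\|^2\le\|\xi\|_{\infty\to1}^{1/2}\Bigl(\sum_ig_i^3\Bigr)^{1/2}=O_P(nm^{7/4}).
\]
Since $\|Pz\|_\infty\le2\|z\|_\infty$, this gives $\|N\|_{\infty\to2}=O_P(\sqrt n\,m^{7/8})$. By duality, the same bound holds for the $\ell^1$ norm of each column of $N\hat U$. Therefore
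\[
\sum_i\|(N\hat U\hat S^{-1/2})_i\|=O_P(\sqrt n\,m^{3/8})=o_P(n\sqrt q).
\]
Only $o_P(n)$ of these rows have norm above $c_2\sqrt q/2$. With Step 2, this proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inid}]
Given $Z_1,\dots,Z_\ell$, the vectors $\zeta_j$ in Lemma~\ref{lem:lead} are independent, have the same covariance as before, and have bounded third moments. So that lemma follows from Lyapunov's theorem. Lemma~\ref{lem:design} does not involve $E$. It remains to bound row $i$ of \eqref{eq:four} without exchangeability. Here $d$ and $\tau$ are constant.

We have $s\asymp n$ with high probability, and $R^2$ and $\max_{j,h}v_{jh}$ are $O_P(\log n)$. By (T1) and $\|D\circ E\|\le4R\|E\|$, we get $\|\xi\|=O_P(\sqrt{n\log n})$. Thus $\|N\|\le\alpha s$ with high probability, for $\alpha=n^{-1/2}\log n$. Let $\bar U=(U,\one/\sqrt n)$. Then $\|\bar U_i\|=O_P(n^{-1/2})$, and second moments show that $\|(\xi\bar U)_i\|$ and $\|\bar U^\top\xi\bar U\|$ are $O_P(\sqrt{\log n})$. So row $i$ of the last two terms of \eqref{eq:four} is $o_P(1)$. Row $i$ of the second term has conditional mean square $\lesssim\sum_j(a_i+a_j)\|y_j-y_j^\circ\|^2=o_P(1)$.

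For the first term, use the spectral norm bounds in the proof of Lemma~\ref{lem:exp}. They give $\|\Theta\|\lesssim\alpha^2s$, and hence $\|T_i\|\lesssim\|(N_{21})_i\|/s+\alpha^2$. By \eqref{eq:ric} and \eqref{eq:R},
\[
\|\mathcal R_i\|\lesssim\|(N_{22}N_{21})_i\|/s+\alpha\|(N_{21})_i\|+\alpha^2s\|U_i\|+\alpha^3s .
\]
Since $QP=I-\bar U\bar U^\top$, the estimates above give $\|(N_{21})_i\|=O_P(\sqrt{\log n})$ and
\[
4(N_{22}N_{21})_i=(\xi^2U)_i+O_P(\sqrt n\log n).
\]
For each column $u$ of $U$, both terms of \eqref{eq:paths} are $O_P(\sqrt n\log n)$, by a first and a second moment respectively. Hence $\|\mathcal R_i\|=o_P(1)$. As $\|x\|_F=O_P(1)$, the proof is complete.
\end{proof}

\end{document}
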